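# The Cost of Gaussian Loss Estimates: An Airy Staircase of Minimax Rates for Bounded, Skewed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** MCMC methods for estimated losses often treat the estimate as Gaussian. We determine how nearly this can be made true with a fixed simulation budget. We observe $m+k$ i.i.d. scalar loss evaluations of unknown law, with bounded errors, variance at most one and third central moment at most $\kappa>0$ in absolute value. We seek an output close in total variation to $N(\ell,1/m)$, where $\ell$ is the unknown mean. As $m\to\infty$, the minimax error over all randomised procedures is asymptotic to an explicit multiple of $1/k$ when $\sqrt{m\log m}\ll k\ll m^{2/3}$. When $k\sim\lambda(2\kappa m)^{2/3}$, its order drops through $m^{-2/3},m^{-1},m^{-4/3},\dots$ as $\lambda$ crosses an infinite sequence of algebraic thresholds, and we give the leading constant between consecutive thresholds. When $m^{2/3}\ll k\ll m$, its logarithm is asymptotic to $-\pi^2k^3\log(m/k)/(384\kappa^2m^2)$. The proofs reduce the problem, up to exponentially small terms, to replacing a signed Airy kernel by a probability measure.

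## 1 Introduction

MCMC with an estimated log density is best understood when the estimation error is Gaussian with known variance. The penalty method (Ceperley and Dewing, 1999) is then exact, minibatch acceptance tests can absorb the noise (Seita et al., 2017), and pseudo-marginal samplers have simple tuning rules (Doucet et al., 2015; Sherlock et al., 2015). In applications the Gaussian law is an approximation supplied by the central limit theorem.

Lu, Lee and Nicholls (2026) meet this issue in generalised Bayesian inference (Bissiri et al., 2016), where the target is
$$\pi(\theta)\propto\exp\{-\beta\ell(\theta)\}\pi_0(\theta),\qquad \ell(\theta)=\mathbb E\,L(\theta,\xi),\tag{1}$$
and the loss is estimated from a fixed number of simulations. Their Bessel factor debiases the Gibbs weight exactly for Gaussian block estimates of unknown variance. For other blocks they show that the leading residual is a third cumulant. This raises a question about the Gaussian model itself. How accurately can a fixed budget produce a Gaussian estimate from skewed evaluations?

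Scale the evaluations to have variance at most one, so that $m$ of them give an average with variance at most $1/m$. Allow $k$ more, and ask for an output with law $N(\ell,1/m)$. An accurate output can be passed to any method designed for Gaussian noise. The task is also a basic sampling problem, since (1) is this Gaussian law when the loss is quadratic and the prior is flat. For light-tailed noise, Chen et al. (2026a) obtain error $\delta$ from a number of evaluations that is of order $m$ up to powers of $\log(m/\delta)$. That bound leaves open how the error depends on $k$.

We make three contributions, all for scalar evaluations with bounded errors and known bounds on their variance and third moment. First, we show that for $\sqrt{m\log m}\ll k\ll m$ the minimax error is governed by a deterministic deconvolution problem for the Airy function. Second, we solve that problem asymptotically, with sharp constants. At $k\asymp m^{2/3}$ the exponent of the optimal rate has infinitely many jumps, located at roots of explicit polynomials. Third, we deduce the least budget for a prescribed small error, including its second-order term. For example, every fixed polynomial accuracy beyond $m^{-2/3}$ costs $m+\Theta(m^{2/3})$ evaluations.

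Section 2 defines the problem and Section 3 develops the correction. Section 4 gives the rates and budgets, with related work in Section 4.2.1. Section 5 discusses their scope. Proofs are in the appendices.

## 2 Fixed-Budget Estimates of the Loss

Fix $\theta$ and write $X_i=L(\theta,\xi_i)$ for i.i.d. evaluations with law $P$ and mean $\ell=\ell_P$. Independent block estimates may also serve as the $X_i$. Fix $\kappa>0$ and $b\ge\kappa+1$, and let $\mathcal P$ contain all laws with
$$\operatorname{Var}X\le1,\qquad |\mathbb E(X-\ell)^3|\le\kappa,\qquad |X-\ell|\le b\ \text{ almost surely}.\tag{2}$$
The mean is unrestricted. For an integer budget $M=m+k$, define
$$\delta(m,k)=\inf_Y\sup_{P\in\mathcal P}\big\|\mathcal L_P(Y)-N(\ell_P,1/m)\big\|_{\rm TV},\tag{3}$$
where $Y$ ranges over all randomised functions of $X_1,\dots,X_M$. This is nonincreasing in $k$. The two small parameters are
$$\epsilon=k/m,\qquad s_m=2\kappa/\sqrt m.\tag{4}$$

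We write $Z$ for a standard normal variable, $\varphi$ for its density and $\mathrm{He}_r$ for the monic Hermite polynomials orthogonal under $\varphi$. For a finite signed measure or density $f$, put $f(\phi)=\int\phi\,df$ and $\widehat f(z)=\int e^{zw}f(dw)$. If $f$ has mass zero, $\|f\|_{\rm TV}=\frac12\|f\|_1$. Positive constants $c,C$ may change from line to line, and $x\ll y$ means $x/y\to0$.

## 3 The Airy Correction Construction

An exactly Gaussian output would require adding noise with a signed density. We split this noise into an Airy factor and a nearly Gaussian factor. The second can be replaced by a probability law with exponentially small error, so the first determines the accuracy.

### 3.1 The ideal correction

#### 3.1.1 Exact identity

Fix a centre $\ell_0$, draw $J\sim\mathrm{Poisson}(t)$, and set
$$a_i=\sqrt m\,(X_i-\ell_0)/t,\qquad S=\sum_{i\le J}a_i,\qquad \bar S=\mathbb ES=\sqrt m(\ell-\ell_0).$$
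The identity behind Poisson estimators (Wagner, 1987) gives, for complex $z$ and real $y$,
$$\mathbb E\prod_{i\le J}(1+za_i)=e^{z\bar S},\qquad \mathbb E\prod_{i\le J}|1+\mathrm iya_i|^2=\exp\Big(y^2\,\mathbb E\sum_{i\le J}a_i^2\Big).\tag{5}$$
Thus $S$ would become exactly $N(\bar S,1)$ on adding noise with conditional transform
$$e^{z^2/2}\prod_{i\le J}(1+za_i)e^{-za_i}=\exp\Big\{\Big(1-\sum a_i^2\Big)\frac{z^2}2+\Big(2\sum a_i^3\Big)\frac{z^3}6+\cdots\Big\}.\tag{6}$$
When $t\approx M$, $\ell_0\approx\ell$ and the moment bounds in (2) are attained, the two displayed coefficients are close to $\epsilon$ and $\pm s_m$.

For $v>0$ and real $s$, let $K_{v,s}$ be the real Schwartz function with
$$\widehat K_{v,s}(z)=\exp(vz^2/2+sz^3/6),\qquad z\in\mathrm i\mathbb R.\tag{7}$$
Its parameters add under convolution, and $K_{v,0}$ is the $N(0,v)$ density. For $s>0$, put $\rho=s^{1/3}$ and $\lambda=v/\rho^2$. The formula $\int\mathrm{Ai}(x)e^{zx}dx=e^{z^3/3}$, valid for $\operatorname{Re}z>0$, gives
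$$K_{v,s}(w)\,dw=2^{1/3}\lambda^2e^{-\lambda^3/6}\,\mathrm{Ai}(2^{1/3}\lambda^2x)\,e^{\lambda^3x}\,dx,\qquad w=\rho\lambda^2\big(x-\tfrac12\big).\tag{8}$$
Shifting the inversion contour to $\operatorname{Re}z=\pm u$ gives
$$|K_{v,s}(w)|\le Cv^{-1/2}e^{vu^2-u|w|},\qquad 0\le u\le v/(2|s|).\tag{9}$$
By (8), $K_{v,s}(w)>0$ for $|w|\le v^2/(2|s|)$. Taking $u=v/(4|s|)$ in (9) therefore bounds the negative mass:
$$\int(K_{v,s})_-\le Ce^{-v^3/(16s^2)}\qquad\text{if }v^3\ge s^2.\tag{10}$$

#### 3.1.2 Sign of the correction

For $s\ne0$, (7) is not the transform of a probability law (Marcinkiewicz, 1939). For $0<v<1$, the least error caused by replacing it with a probability law $\nu$ is
$$\mathcal E(v,s)=\inf_\nu\|\nu*K_{1-v,-s}-\varphi\|_{\rm TV}.\tag{11}$$
Adding Gaussian noise to $\nu$ shows that $\mathcal E$ is nonincreasing in $v$. It is also nondecreasing in $|s|$. Indeed, if $W\sim\nu$ and $|p|\le1$, then the law of
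$$pW+\sqrt{(1-p^2)v}\,Z\tag{12}$$
does at least as well for $(v,p^3s)$ as $\nu$ does for $(v,s)$. Its error is the original error dilated by $p$ and convolved with $N(0,1-p^2)$.

The size of $\mathcal E$ depends on how many moments of $K_{v,s}$ a probability law can match. Define polynomials $\mu_r$ and $D_j$ by
$$\sum_{r\ge0}\mu_r(\lambda)\frac{z^r}{r!}=e^{\lambda z^2/2+z^3/6},\qquad D_j(\lambda)=\det\big(\mu_{r+r'}(\lambda)\big)_{r,r'=0}^j.$$
For $j\ge1$, let $\lambda_j$ be the largest real root of $D_j$. The first three cases are
$$D_1=\lambda,\qquad D_2=2\lambda^3-1,\qquad D_3=12\lambda^6-24\lambda^3-9,$$
$$\lambda_1=0,\qquad\lambda_2=2^{-1/3}\approx0.794,\qquad\lambda_3=(1+\sqrt7/2)^{1/3}\approx1.324.$$

**Proposition 1 (Sign thresholds).**

(a) *The roots $\lambda_j$ exist and increase strictly. The matrix defining $D_j$ is positive definite exactly when $\lambda>\lambda_j$. For $j\ge2$,*
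$$H_j(\lambda):=-D_j(\lambda)/D_{j-1}(\lambda)>0\qquad\text{on }(\lambda_{j-1},\lambda_j).$$

(b) *As $j\to\infty$, $\lambda_j^3\sim96j/\pi^2$.*

The proof is given in Appendix A.

### 3.2 The corrected estimator

The next lemma deals with the nearly Gaussian factor. Its proof, in Appendix B.1, gives the density explicitly.

**Lemma 1 (Nearly Gaussian transforms).** *Let $\omega>0$ and let $n$ exceed an absolute constant. Suppose that $g$ is analytic on the disc $|z|\le30\sqrt{n/\omega}$ and real on the real axis, with $g(0)=0$ and $|g|\le n$ on the disc. Then there is a real random variable $W_g$ with*
$$\big|\mathbb Ee^{zW_g}-e^{\omega z^2/2+g(z)}\big|\le e^{-n}\qquad\text{for }z\in\mathrm i\mathbb R,\ |z|\le\sqrt{n/\omega}.$$

**Algorithm 1 (Airy-corrected estimate).**

*Input:* $m$, $k$, a tolerance $\alpha\in(0,1/8)$, a level $n$ and a probability law $\nu$. Set $\omega=\alpha\epsilon$, $v=(1-7\alpha)\epsilon$ and $t=m+(1-2\alpha)k$.

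1. From $\lceil\alpha k\rceil$ pilot evaluations compute the sample mean $\ell_0$ and the third central sample moment. Clip the latter to $[-\kappa,\kappa]$ and write it as $p^3\kappa$.
2. Draw $J\sim\mathrm{Poisson}(t)$. If $J>M-\lceil\alpha k\rceil$, return $\ell_0$.
3. From $J$ fresh evaluations form the $a_i$, their sum $S$, and
$$\Delta=1-v-\omega-\sum a_i^2,\qquad g(z)=-\frac{p^3s_mz^3}6+\sum\Big\{\log(1+za_i)-za_i+\frac{z^2a_i^2}2\Big\}.$$
4. If $\Delta<0$ or $g$ violates the conditions of Lemma 1, return $\ell_0$.
5. Draw $W_g$, $W\sim\nu$ and $Z$ independently, and return
$$Y=\ell_0+m^{-1/2}\Big\{S+W_g+pW+\sqrt{\Delta+(1-p^2)v}\;Z\Big\}.$$

The algorithm never uses more than $M$ evaluations.

## 4 Accuracy and Budgets

### 4.1 Error induced by the correction

**Theorem 1 (Airy reduction).** *Fix $\kappa>0$, $b\ge\kappa+1$ and $\alpha\in(0,1)$. Let $m\to\infty$ with $\sqrt{m\log m}\ll k\ll m$. There is $c=c(\kappa,b,\alpha)>0$ such that, for all large $m$,*
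$$\mathcal E\big((1+\alpha)\epsilon,(1-\alpha)s_m\big)-e^{-ck^2/m}\ \le\ \delta(m,k)\ \le\ \mathcal E\big((1-\alpha)\epsilon,s_m\big)+e^{-ck^2/m}.$$

*Proof.* See Appendices B.2 and B.3. Algorithm 1 gives the upper bound. For the lower bound, we average an arbitrary procedure over exponential tilts of one skewed law. A contour shift in the tilt parameter turns the difference between its output and the sample mean into a candidate $\nu$ in (11). ∎

The lower bound uses only a one-parameter family, so it persists when the noise law is known up to that tilt.

### 4.2 Budget controlling convergence

Define the positive constants
$$A_j=\frac1{2\,(2j)!}\min\big\{\mathbb E|q(Z)|:\ q\text{ a monic polynomial of degree }2j,\ \mathbb Eq(Z)=0\big\}.\tag{13}$$

**Theorem 2 (Sharp rates).** *Fix $\kappa>0$ and $b\ge\kappa+1$ in (2), and let $m\to\infty$.*

(a) *If $\sqrt{m\log m}\ll k\ll m^{2/3}$, then $\delta(m,k)\sim4A_2\kappa^2/k$.*

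(b) *If $k/(2\kappa m)^{2/3}\to\lambda\in(\lambda_{j-1},\lambda_j)$ for some $j\ge2$, then*
$$\delta(m,k)\sim A_jH_j(\lambda)\Big(\frac{4\kappa^2}m\Big)^{j/3}.$$

(c) *If $m^{2/3}\ll k\ll m$, then*
$$\log\frac1{\delta(m,k)}\sim\frac{\pi^2k^3}{384\,\kappa^2m^2}\log\frac mk.$$

*Part (b) also holds when the last condition in (2) is weakened to $\mathbb Ee^{|X-\ell|/b}\le3$. So does part (a), provided $k\ge m^a$ for some $a>1/2$.*

*Proof.* See Appendices B.4 and B.5. Quadrature rules give the upper bounds on $\mathcal E$. Squares of polynomials with negative Airy integral give the lower bounds. Theorem 1 transfers both to $\delta$. ∎

| Limit of $k/(2\kappa m)^{2/3}$ | $(0,\lambda_2)$ | $(\lambda_2,\lambda_3)$ | $(\lambda_3,\lambda_4)$ | $(\lambda_{j-1},\lambda_j)$ |
|---|---|---|---|---|
| Order of $\delta(m,k)$ | $m^{-2/3}$ | $m^{-1}$ | $m^{-4/3}$ | $m^{-j/3}$ |

*Table 1. The staircase in Theorem 2(b).*

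Table 1 shows that an arbitrarily small fixed proportional increase in $k$ across a threshold reduces the error by a factor of order $m^{1/3}$. The leading constants depend on the noise class only through $\kappa$.

**Corollary 1 (Least budgets).** *For the class (2), let $M^*(m,\eta)$ be the least budget with minimax error at most $\eta$, and let $m\to\infty$.*

(a) *For fixed $r>2/3$ with $3r\notin\mathbb Z$,*
$$M^*(m,m^{-r})=m+\{\lambda_{\lfloor3r\rfloor}+o(1)\}(2\kappa m)^{2/3}.$$

(b) *If $\log m\ll u\ll m$, then*
$$M^*(m,e^{-u})-m\sim\Big\{\frac{1152\,\kappa^2m^2u}{\pi^2\log(m/u)}\Big\}^{1/3}.$$

(c) *If $0\le k\le m^{1/2+o(1)}$, then $\delta(m,k)=m^{-1/2+o(1)}$.*

The proof is given in Appendix B.5.

#### 4.2.1 Related work on Gaussian corrections and sampling

At $z=-\beta/\sqrt m$, the cubic factor in $\widehat K_{1-v,-s_m}(z)$ is $\exp\{\beta^3\kappa/(3m^2)\}$. This matches the leading residual bias found by Lu, Lee and Nicholls (2026). Theorem 1 shows that the same term governs the best possible Gaussian approximation at all orders. Poisson estimators (Quiroz et al., 2021; Sanderski et al., 2026) instead remove the bias of a single Gibbs weight, at random cost.

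Chen et al. (2026a) treat general log-concave targets in any dimension, with bounds up to logarithmic factors. Chen et al. (2026b) use rejection corrections to sample Gaussians whose means are only accessible through simulation. Our setting is narrower, but we identify the optimal error and the second-order budget. Seita et al. (2017) add noise to a minibatch estimate to reach a prescribed law, after approximating that estimate by a Gaussian.

The quantity (3) is a deficiency in the sense of Le Cam (1964), and measuring a second-order loss by extra observations follows Hodges and Lehmann (1970). Lou et al. (2024) construct reductions from known location families by truncating signed kernels, and Lemma 1 uses that idea. Our lower bound adapts Bickel's characteristic-function proof of the convolution theorem of Hájek (1970), given in Roussas (1972). To our knowledge, the Airy reduction and the rates in Theorem 2 are new.

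### 4.3 Consequences for samplers

Suppose the law of $L(\theta,\xi)$ lies in $\mathcal P$ at every $\theta$, and $Y$ has worst-case error $\eta$. Use the positive weight $e^{-\beta Y}$ in pseudo-marginal MCMC. For Gaussian $Y$ its mean is $e^{-\beta\ell(\theta)}e^{\beta^2/(2m)}$, so the chain would target (1) exactly, with log-weight variance $\beta^2/m$. Coupling the weights one at a time shows that $T$ iterations agree with this ideal chain with probability at least $1-(T+1)\eta$. By Corollary 1, a relative overhead $O(m^{-1/3})$ makes this probability tend to one for any run length polynomial in $m$.

Now take $L(\theta,\xi)=(\theta-\xi)^2/2$, a flat prior and $\beta=m$, with the law of $\xi$ in $\mathcal P$. The posterior (1) is $N(\mathbb E\xi,1/m)$. Hence $\delta(m,k)$ is the minimax error for one posterior draw, over all algorithms that make at most $m+k$ simulator calls.

## 5 Discussion

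For bounded scalar noise, the Gaussian model can be enforced to any fixed polynomial accuracy at no first-order cost. Skewness imposes a second-order cost of order $m^{2/3}$. Each threshold in the staircase marks the point at which a probability law can match two more moments of the ideal signed correction.

The lower bounds concern reproducing a Gaussian law under a hard budget. They do not limit the bias of an individual Gibbs weight, and they do not cover procedures constrained only in expected cost. The results are asymptotic, count only loss evaluations, and assume known moment bounds. We have not determined the rate within the transition windows at the $\lambda_j$, or the corresponding thresholds for vector-valued estimates.

## References

Bissiri, P. G., Holmes, C. C., and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B*, 78, 1103–1130.

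Ceperley, D. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.*, 110, 9812–9820.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026a). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Chen, F., Chewi, S., Lu, J., and Zhang, M. S. (2026b). High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

Doucet, A., Pitt, M. K., Deligiannidis, G., and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika*, 102, 295–313.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, 14, 323–330.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.*, 41, 783–801.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 35, 1419–1455.

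Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lu, Y., Lee, J. E., and Nicholls, G. K. (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. arXiv:2608.16573.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.*, 44, 612–618.

Quiroz, M., Tran, M.-N., Villani, M., Kohn, R., and Dang, K.-D. (2021). The block-Poisson estimator for optimally tuned exact subsampling MCMC. *J. Comput. Graph. Statist.*, 30, 877–888.

Roussas, G. G. (1972). *Contiguity of Probability Measures*. Cambridge University Press.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Sanderski, I., Gentinetta, G., and Carleo, G. (2026). Unbiased sampling from Boltzmann distributions with noisy energies. arXiv:2609.01204.

Seita, D., Pan, X., Chen, H., and Canny, J. (2017). An efficient minibatch acceptance test for Metropolis–Hastings. In *Uncertainty in Artificial Intelligence*.

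Sherlock, C., Thiery, A. H., Roberts, G. O., and Rosenthal, J. S. (2015). On the efficiency of pseudo-marginal random walk Metropolis algorithms. *Ann. Statist.*, 43, 238–275.

Totik, V. (2000). Weighted polynomial approximation for convex external fields. *Constr. Approx.*, 16, 261–281.

Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. *J. Comput. Phys.*, 71, 21–33.

## Appendix A: Sign thresholds

### A.1 Proof of Proposition 1(a)

Let $\Lambda_\lambda$ be the linear functional on polynomials with $\Lambda_\lambda(w^r)=\mu_r(\lambda)$. Consider the form $R\mapsto\Lambda_\lambda(R^2)$ on real polynomials of degree at most $j$. For $u>0$,
$$\Lambda_{\lambda+u}(R^2)=\mathbb E\,\Lambda_\lambda\{R(\cdot+\sqrt uZ)^2\}.$$
If $R\ne0$, then $y\mapsto\Lambda_\lambda\{R(\cdot+y)^2\}$ is a nonzero polynomial. So if the form is positive semidefinite at $\lambda$, it is positive definite at every larger value.

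The form is positive definite for large $\lambda$, because $\lambda^{-r/2}\mu_r(\lambda)\to\mathbb EZ^r$. It is not positive definite for $\lambda\le0$, because $\mu_2=\lambda$. It is therefore positive definite on an open half-line, at whose endpoint $D_j$ vanishes. This endpoint is $\lambda_j$, and below it the form is not positive semidefinite. Clearly $\lambda_j\le\lambda_{j+1}$.

Suppose $j$ is the first index with $\lambda_j=\lambda_{j+1}$, and put $\Lambda=\Lambda_{\lambda_j}$. The form is positive definite in degree $j-1$ and positive semidefinite in degree $j+1$, and $\Lambda(R^2)=0$ for some $R$ of degree $j$. By Cauchy–Schwarz, $\Lambda(RR_1)=0$ whenever $\deg R_1\le j+1$. Differentiating the generating function gives $\Lambda(wf)=\lambda_j\Lambda(f')+\frac12\Lambda(f'')$ for every polynomial $f$. With $f=R^2$ this reads $0=\Lambda(R'^2)$, a contradiction.

For $\lambda\in(\lambda_{j-1},\lambda_j)$, the ratio $D_j/D_{j-1}$ is the minimum of $\Lambda_\lambda(R^2)$ over monic $R$ of degree $j$. It is negative because the form is not positive semidefinite. ∎

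We also use Gaussian quadrature. If $\lambda>\lambda_{j-1}$, there is a probability law on the zeros of the minimising polynomial $R_j$ that agrees with $\Lambda_\lambda$ up to degree $2j-1$. It integrates $R_j^2$ to zero, so its moment of order $2j$ is $\mu_{2j}-D_j/D_{j-1}$.

### A.2 Large degrees

Put $N=\lambda^3$, $\gamma_*=\pi^2/96$ and
$$G_\lambda(x)=\mathrm{Ai}(2^{1/3}\lambda^2x)e^{Nx},\qquad V(x)=\tfrac13\{2\max(x,0)\}^{3/2}-x,\qquad I=\{x:|2^{1/3}\lambda^2x+3|\le\tfrac12\}.$$
The standard Airy asymptotics give $|G_\lambda|\le Ce^{-NV}$ on $\mathbb R$, and $G_\lambda\ge c\lambda^{-1/2}e^{-NV}$ on each compact subset of $(0,\infty)$ for $\lambda\ge1$. Since $\mathrm{Ai}<0$ on $[-3.5,-2.5]$, we also have $G_\lambda\le-ce^{-NV}$ on $I$.

**Lemma A.1.** *Fix $\gamma>0$ and let $\lambda$ be large.*

(a) *If $\gamma<\gamma_*$, then $\int R^2G_\lambda>0$ for every real polynomial $R\ne0$ of degree at most $\gamma N$.*

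(b) *If $\gamma>\gamma_*$, there is a real polynomial $R$ of degree at most $\gamma N$, with coefficients bounded by $e^{CN}$, such that $\int R^2\chi G_\lambda\le-1$ whenever $0\le\chi\le1$ and $\chi\ge\frac12$ on $I$.*

*Proof.* We use three published facts about the convex $C^1$ external field $V/(2\gamma)$ and polynomials of degree at most $\lfloor\gamma N\rfloor$. Rounding $\gamma N$ changes the weight $e^{-NV}$ by a factor that is bounded above on $\mathbb R$ and bounded below on compact sets.

- **(F1)** The support of the equilibrium measure is an interval $[x_-,x_+]$. If $U$ has the arcsine law on $[0,1]$ and $X=x_-+(x_+-x_-)U$, then
$$\mathbb EV'(X)=0,\qquad(x_+-x_-)\,\mathbb E\{UV'(X)\}=2\gamma$$
(Saff and Totik, 1997, Theorems IV.1.10 and IV.1.11).
- **(F2)** For each bounded neighbourhood $\mathcal N$ of this interval, $\int_{\mathcal N^c}R^2e^{-NV}\le Ce^{-cN}\int_{\mathcal N}R^2e^{-NV}$ (ibid., Theorem III.6.1). That theorem concerns the set where the total potential is minimal. Here this set equals the support, by strict convexity of the total potential outside it.
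- **(F3)** Every continuous function vanishing outside the support is a uniform limit of weighted polynomials $R_de^{-dV/(2\gamma)}$ with $\deg R_d\le d$ (Totik, 2000).

The function $V'$ is nondecreasing, and strictly increasing on $(0,\infty)$. Hence two distinct intervals satisfying the first equation in (F1) are strictly nested. On passing to the larger one, $V'(X)$ changes by a mean-zero function of $U$ that is first nonpositive and then nonnegative. So the positive quantity $\mathbb E\{UV'(X)\}$ does not decrease, and $\gamma$ increases strictly.

Since $\mathbb EU^{1/2}=2/\pi$ and $\mathbb EU^{3/2}=4/(3\pi)$, the interval $[0,\pi^2/8]$ solves both equations with
$$2\gamma=\frac{\pi^2}8\Big(\frac23-\frac12\Big)=2\gamma_*.$$
Thus $x_->0$ when $\gamma<\gamma_*$, and $x_-<0<x_+$ when $\gamma>\gamma_*$. Part (a) follows from (F2) with $\mathcal N$ compact in $(0,\infty)$.

For (b), choose $\gamma'\in(\gamma_*,\gamma)$. By (F3) there is $R_0$ of degree at most $\gamma'N$ with $R_0^2e^{-NV}\le C$ on $\mathbb R$ and $R_0^2e^{-NV}\ge c$ on a fixed neighbourhood of zero. Write $I=[x_0-d,x_0+d]$, so $d\asymp\lambda^{-2}$. Fix $L$ so that $(1-L,L-1)$ contains $[-1,1]$ and the support for $\gamma$. With $T_l$ the Chebyshev polynomial, set
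$$R(x)=R_0(x)\,T_l\Big(1+\frac{d^2-(x-x_0)^2}{L^2}\Big),\qquad l=\lfloor(\gamma-\gamma')N/2\rfloor.$$
The second factor is at least $e^{c\lambda}$ for $|x-x_0|\le d/2$, and at most one in modulus for $d\le|x-x_0|\le L$. Hence $\int_IR^2e^{-NV}\to\infty$, and by (F2) the integral over $I^c$ is of smaller order. The bounds on $G_\lambda$ give the inequality. Finally $|R|\le e^{CN}$ on $[-1,1]$, which bounds the coefficients. ∎

Taking $\chi=1$ and using (8) proves Proposition 1(b).

## Appendix B: Proof of results in Sections 3.2 and 4

### B.1 Proof of Lemma 1

By scaling, take $\omega=1$. Put $\Theta(z)=e^{z^2/2+g(z)}$ and $A=5\sqrt n$, and define the real function
$$f(u)=\frac1{2\pi\mathrm i}\int_{-20\mathrm i\sqrt n}^{20\mathrm i\sqrt n}\Theta(z)e^{-zu}\,dz,\qquad|u|\le A.$$
Moving the segment horizontally by at most $6\sqrt n$ changes the integral by $O(e^{-100n})$. In this rectangle, Cauchy's estimates give $|g'|\le\sqrt n/9$, $|g''|\le1/40$ and $|g'''|\le n^{-1/2}$.

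Choose a real $x$ with $x+g'(x)=u$ and $|x|\le6\sqrt n$. At $z=x+\mathrm iy$ the integrand is
$$\Theta(x)e^{-xu}\exp\{-(1+g''(x))y^2/2+O(|y|^3/\sqrt n)\},$$
and the last factor has modulus at most $e^{-y^2/4}$. Also $\Theta(x)e^{-xu}\ge e^{-u^2/2-n}\ge e^{-14n}$. Hence $f(u)>0$ for large $n$.

For imaginary $\zeta$ with $|\zeta|\le\sqrt n$,
$$\int_{-A}^Af(u)e^{\zeta u}du=\frac1{2\pi\mathrm i}\int\Theta(z)\frac{e^{A(z-\zeta)}-e^{-A(z-\zeta)}}{z-\zeta}\,dz.$$
Move the segment to $\operatorname{Re}z=A$, and then move the first term to $\operatorname{Re}z=-A$. This collects the residue $\Theta(\zeta)$. The remaining integrals are $O(e^{-A^2/2+n})=O(e^{-11n})$. Since $\Theta(0)=1$ and $|\Theta(\zeta)|\le e^n$, the normalised density $f$ on $[-A,A]$ has the required property. ∎

### B.2 Upper bound in Theorem 1

In this subsection constants depend only on $\kappa$ and $\alpha$. Put $B=k^2/(mb^6)$, so $B\gg\log m$. Run Algorithm 1 with $n=c_1B$ for a small $c_1$, and with $\nu$ attaining $\mathcal E(v,s_m)$ to within $e^{-m}$.

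Apply Hoeffding's inequality to the pilot means of $(X-\ell)^r$ for $r=1,2,3$. Outside an event of probability $e^{-cB}$,
$$(\ell_0-\ell)^2\le\alpha\epsilon,\qquad|p^3\kappa-\mathbb E(X-\ell)^3|\le C\sqrt\epsilon.$$
Condition on such a pilot, and define the $a_i$ from an infinite sample. Then $|a_i|\le2b/\sqrt m$ and
$$\mathbb E\sum a_i^2\le\frac{1+\alpha\epsilon}{1+(1-2\alpha)\epsilon}\le1-(1-4\alpha)\epsilon,\qquad\mathbb E\sum a_i^3=\frac{p^3s_m}2+O(\sqrt{\epsilon/m}).$$
In particular $\mathbb E\Delta\ge2\omega$. By Bernstein's inequality for Poisson sums, the event
$$\mathcal G=\Big\{J\le M-\lceil\alpha k\rceil,\ \ \Delta\ge\omega,\ \ \Big|\sum a_i^3-\mathbb E\sum a_i^3\Big|\le\sqrt{\epsilon/m}\Big\}$$
has probability at least $1-e^{-cB}$.

On $\mathcal G$ and for $|z|\le30\sqrt{n/\omega}$, we have $|za_i|\le\frac12$ and
$$|g(z)|\le C\sqrt{\epsilon/m}\,|z|^3+Cb^4|z|^4/m\le Cn(\sqrt{c_1}+c_1)\le n.$$
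So the algorithm reaches step 5 on $\mathcal G$.

Define
$$\Pi(z)=e^{-z\bar S}\,\widehat K_{1-v,-p^3s_m}(z)\prod_{i\le J}(1+za_i).$$
For imaginary $z$, (5) gives $\mathbb E\Pi(z)=\widehat K_{1-v,-p^3s_m}(z)$ and $\mathbb E|\Pi(z)|^2\le1$. On $\mathcal G$ and in the disc above,
$$\Pi(z)=e^{z(S-\bar S)+\Delta z^2/2}\,e^{\omega z^2/2+g(z)}.$$

Let $f$ be the sub-probability density of $S-\bar S+W_g+\sqrt\Delta Z$ on $\mathcal G$. For $|y|\le\sqrt{n/\omega}$, Lemma 1 and Cauchy–Schwarz give
$$|\widehat f(\mathrm iy)-\widehat K_{1-v,-p^3s_m}(\mathrm iy)|\le e^{-n}+\mathbb P(\mathcal G^c)^{1/2}.$$
For larger $|y|$, both transforms are bounded by $e^{-\omega y^2/2}$. Fourier inversion yields $\|f-K_{1-v,-p^3s_m}\|_\infty\le e^{-cB}$.

Let $\nu_p$ be the law (12). The law of $\sqrt m(Y-\ell)$ dominates $\nu_p*f$, so its distance from $N(0,1)$ is at most $\int(\varphi-\nu_p*f)_+$. Splitting this integral at $|w|=m$ bounds it by $\mathcal E(v,s_m)+e^{-cB}$. Averaging over the pilot and renaming $7\alpha$ completes the proof. ∎

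### B.3 Lower bound in Theorem 1

Take $\alpha$ small. Let $X^\circ$ be the centred variable supported on the roots of $x^2=\kappa x+1$. It has variance one and third moment $\kappa$, and $|X^\circ|<b$. Let $P_0$ be the law of $(1-\alpha\epsilon)X^\circ$. In this subsection put
$$S=\frac{\sqrt m}M\sum_{i\le M}X_i,\qquad\psi(\vartheta)=\log\mathbb E_0e^{\vartheta S}.$$
Tilting by $e^{\vartheta S-\psi(\vartheta)}$ gives an i.i.d. sample from a law $P_\vartheta$ with mean $\psi'(\vartheta)/\sqrt m$.

Since $X^\circ$ is bounded, $\psi$ is analytic in a strip $|\operatorname{Im}\vartheta|\le c\sqrt m$, where $|\psi^{(r)}|\le Cm^{1-r/2}$ for $1\le r\le4$. Direct calculation gives
$$\bar\epsilon:=1-\psi''(0)\in\big(0,(1+2\alpha)\epsilon\big],\qquad\bar s:=2\psi'''(0)=s_m\{1+O(\epsilon)\}.$$
For real $\vartheta$, define $\Phi$ and $g_\vartheta$ by
$$\Phi(\vartheta,z)=\psi(\vartheta)-\psi(\vartheta-z)-z\psi'(\vartheta-z)=\int_0^zu\,\psi''(\vartheta-u)\,du=(1-\bar\epsilon)\frac{z^2}2-\bar s\frac{z^3}6+g_\vartheta(z).$$
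The derivative bounds give
$$|\Phi(\vartheta,z)|\le C|z|^2,\qquad|g_\vartheta(z)|\le C\big(|\vartheta||z|^2/\sqrt m+|z|^4/m\big).$$

Put $\omega=\alpha\epsilon$, $v=\bar\epsilon+\omega$ and $n=c_1k^2/m$. For small $c_1$ and $|\vartheta|\le\sqrt n$, the function $g_\vartheta$ satisfies the conditions of Lemma 1. Also $P_\vartheta\in\mathcal P$, because the tilt changes its mean and central moments by $O(\sqrt{c_1}\,\epsilon)$. Let $W_\vartheta$ be the variable from Lemma 1 for these $\vartheta$, and zero otherwise.

Let $Y$ be any procedure, with worst-case error $\eta$. Draw $\vartheta$ from the $N(0,1/\alpha)$ density $\varpi$, run the procedure under $P_\vartheta$, and draw $W_\vartheta$ conditionally independently. Let $\nu$ be the law of
$$\sqrt mY-S+W_\vartheta.$$
We show that $\nu$ is nearly as accurate in (11) as $Y$ is in (3).

For imaginary $z$, set
$$\Gamma(\vartheta,z)=e^{-\psi(\vartheta)-z\psi'(\vartheta)}\,\mathbb E_0e^{z\sqrt mY+\vartheta S}.$$
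This is analytic in $\vartheta$ in the strip and grows at most exponentially there. For real $\vartheta$ it equals $e^{z^2/2}+\widehat e_\vartheta(z)$, where $e_\vartheta$ is the law of $\sqrt mY-\psi'(\vartheta)$ under $P_\vartheta$, minus $N(0,1)$. The definitions give
$$e^{\omega z^2/2+g_\vartheta(z)}\widehat K_{1-v,-\bar s}(z)=e^{\Phi(\vartheta,z)},\qquad e^{\Phi(\vartheta,z)}\,\mathbb E_\vartheta e^{z(\sqrt mY-S)}=\Gamma(\vartheta-z,z).$$
Hence, for imaginary $z$ with $|z|\le c_2\sqrt n$ and $c_2$ small,
$$\widehat\nu(z)\widehat K_{1-v,-\bar s}(z)=\int\varpi(\vartheta)\Gamma(\vartheta-z,z)\,d\vartheta+O\big(e^{-n}+e^{C|z|^2-\alpha n/2}\big),\tag{B.1}$$
and the remainder is $O(e^{-cn})$.

Shift the contour by $z$. Since $\varpi(\vartheta+z)=\varpi(\vartheta)e^{-\alpha\vartheta z-\alpha z^2/2}$ integrates to one, the integral in (B.1) equals
$$e^{z^2/2}+e^{-\alpha z^2/2}\,\widehat e(z),\qquad\text{where }\ \widehat e(z)=\int\varpi(\vartheta)e^{-\alpha\vartheta z}\,\widehat e_\vartheta(z)\,d\vartheta.$$
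The measure $e$ is a mixture of translates of the $e_\vartheta$. It has mass zero and $\|e\|_{\rm TV}\le\eta+2e^{-\alpha n/2}$.

Multiply (B.1) by $e^{\alpha z^2}$. On the rest of the imaginary axis, each resulting transform is bounded by $2e^{-\alpha|z|^2/2}$. Fourier inversion gives
$$\|f-e*K_{\alpha,0}\|_\infty\le e^{-cn},\qquad\text{where }\ f=\nu*K_{1+2\alpha-v,-\bar s}-K_{1+2\alpha,0}.$$
By (10), $\int_{|w|>m}f_-\le e^{-cm}$. Since $f$ has mass zero and $n\gg\log m$,
$$\|f\|_{\rm TV}=\int f_-\le\eta+e^{-cn}.$$

Dilating by $(1+2\alpha)^{-1/2}$ and using the monotonicity of $\mathcal E$ gives
$$\mathcal E\big((1+\alpha)\epsilon,(1-4\alpha)s_m\big)\le\mathcal E\Big(\frac v{1+2\alpha},\frac{\bar s}{(1+2\alpha)^{3/2}}\Big)\le\eta+e^{-cn}.$$
Renaming $4\alpha$ completes the proof. ∎

### B.4 The Airy deconvolution problem

**Proposition B.1.** *Let $v,s\downarrow0$, and put $\rho=s^{1/3}$ and $\lambda=v/\rho^2$.*

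(a) *If $\lambda\to0$ and $s/v\to0$, then $\mathcal E(v,s)\sim A_2s^2/v$.*

(b) *If $\lambda\to\lambda_*\in(\lambda_{j-1},\lambda_j)$ with $j\ge2$, then $\mathcal E(v,s)\sim A_jH_j(\lambda_*)\rho^{2j}$.*

(c) *If $\lambda\to\infty$, then $\log\{1/\mathcal E(v,s)\}\sim\gamma_*\lambda^3\log(1/v)$.*

*Proof.* The error of a probability law $\nu$ is $e=(\nu-K_{v,s})*K_{1-v,-s}$. In case (a), put $j=2$ and $\delta_0=s^2/v$, and note that $\rho^4\ll\delta_0\ll s\ll v$. In case (b), put $\delta_0=\rho^{2j}$. In these two cases let $q=\sum_{r=1}^{2j}q_r\mathrm{He}_r$ attain (13). By convexity we may take $q$ even.

*(1) Upper bounds.* For a signed measure $D$ and a Schwartz function $f$, Taylor's formula gives
$$\Big\|D*f-\sum_{r<d}\frac{(-1)^rD(w^r)}{r!}f^{(r)}\Big\|_1\le\frac{|D|(|w|^d)}{d!}\,\|f^{(d)}\|_1.\tag{B.2}$$
Also $(-1)^rK_{1-v,-s}^{(r)}\to\mathrm{He}_r\varphi$ in $L^1$ for each fixed $r$.

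In case (b), take $\lambda'\in(\lambda_{j-1},\lambda_*)$ and put $H=H_j(\lambda')$. Convolve the $j$-point quadrature law for $\Lambda_{\lambda'}$ with $N(0,\lambda_*-\lambda')$. The result has a positive continuous density. Its moments are $\mu_r(\lambda_*)$ for $r<2j$ and $\mu_{2j}(\lambda_*)+H$ for $r=2j$.

Adding a polynomial restricted to $[0,1]$ changes the moments of order below $2j$ by any prescribed $o(1)$ amounts and preserves positivity. After dilation by $\rho$, we obtain a probability law $\nu$ for which $D=\nu-K_{v,s}$ satisfies
$$\frac{D(w^r)}{r!}=\frac{\delta_0Hq_r}{(2j)!}+o(\delta_0)\quad(1\le r\le2j),\qquad|D|(|w|^{2j+1})=o(\delta_0).\tag{B.3}$$
The last bound uses (9). By (B.2), $e/\delta_0\to Hq\varphi/(2j)!$ in $L^1$. Letting $\lambda'\uparrow\lambda_*$ gives the upper bound.

In case (a), let $\nu$ be the centred two-point law with variance $v'=v+q_2\delta_0/12$ and third moment $s$. Its atoms are $O(s/v)$, and its fourth moment is $s^2/v'+v'^2\sim\delta_0$. Put
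$$D=\nu*K_{\rho^2,0}-K_{v+\rho^2,s},\qquad\text{so that }\ e=D*K_{1-v-\rho^2,-s}.$$
Then (B.3) holds with $H=1$, and the same conclusion follows.

In case (c), take $N=\lambda^3$, $\gamma<\gamma_*$ and $j=\lfloor\gamma N\rfloor$. Lemma A.1(a) and quadrature give a probability law $\nu$ that matches $K_{v,s}$ through degree $2j$. Put $D=\nu-K_{v,s}$. By (9) with $u=\frac12\sqrt{N/v}$,
$$|D|(w^{2j})\le2|K_{v,s}|(w^{2j})\le(2j)!\,e^{CN}(v/N)^j.$$
Moreover,
$$\|K_{1-v,-s}^{(2j)}\|_1\le\|K_{1/2,0}^{(2j)}\|_1\,\|K_{1/2-v,-s}\|_1\le C2^j\sqrt{(2j)!}.$$
So (B.2) gives $\|e\|_1\le e^{CN}v^j$. Let $\gamma\uparrow\gamma_*$.

*(2) Test functions.* For $F\in L^1$, let
$$\phi_0(w)=\int e^{\mathrm iyw}F(y)\,dy,\qquad\phi=\phi_0*\varphi.$$
Since $\widehat e\,\widehat K_{v,s}=(\widehat\nu-\widehat K_{v,s})\widehat\varphi$,
$$\nu(\phi)-K_{v,s}(\phi)=\int F(y)\,\widehat K_{v,s}(\mathrm iy)\,\widehat e(\mathrm iy)\,dy.\tag{B.4}$$
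The right side is at most $\|F\|_1\|e\|_1$ in modulus. For fixed $F$ it is $e(\phi_0)+o(\|e\|_1)$, by dominated convergence. For fixed $F$ and bounded $\lambda$, Taylor expansion of (7) on the imaginary axis gives
$$K_{v,s}(\phi)=\sum_{r\le2j}\frac{\rho^r\mu_r(\lambda)}{r!}\phi^{(r)}(0)+O(\rho^{2j+1}).\tag{B.5}$$

For cases (a) and (b), let $f=\mathbf 1\{q>0\}$ and $h=f*\varphi$, so that $h^{(r)}(0)=\mathbb E\{f(Z)\mathrm{He}_r(Z)\}$. The first-order conditions for (13) give $h^{(r)}(0)=0$ for $1\le r<2j$. Consequently
$$h^{(2j)}(0)=\mathbb E\{f(Z)q(Z)\}=(2j)!\,A_j.$$

The function $f-h(0)$ has the sign of $q$ and is orthogonal under $\varphi$ to all polynomials of degree below $2j$. So $q$ has $2j$ simple real zeros, and $1-f$ has compact support. Let $I_w$ be the polynomial interpolating $x\mapsto e^{wx}$ at these zeros. For $w\ne0$ the interpolation remainder has the sign of $q$, and therefore
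$$h(w)-h(0)=e^{-w^2/2}\,\mathbb E\big[\{f(Z)-h(0)\}\{e^{wZ}-I_w(Z)\}\big]>0.$$
Also $h(\pm\infty)=1>h(0)$.

Fix $\eta>0$ and put $h_\eta(w)=h(w/\sqrt{1+\eta})$ and $\chi(w)=\{\sin(Lw)/(Lw)\}^{2j+2}$. For $L$ large,
$$h_\eta(w)-h(0)\ge(1+\eta)^{-j-1}A_j\,w^{2j}\chi(w)\qquad\text{for all }w.\tag{B.6}$$
Near zero this follows from $\chi\le1$, and elsewhere from $w^{2j}\chi\le L^{-2j}$.

The functions $w^r\chi$ with $r\le2j$ are valid choices of $\phi$, because their Fourier transforms are continuous and compactly supported. So is $1-h_\eta$, with
$$\phi_0(w)=1-\mathbb Ef\big\{(w+\sqrt\eta Z)/\sqrt{1+\eta}\big\}\in[0,1].$$

*(3) Lower bounds in cases (a) and (b).* Choose $\nu$ optimal up to $o(\delta_0)$, so $\|e\|_1=O(\delta_0)$ by step (1). Apply (B.4) and (B.5) to $1-h_\eta$, and use (B.6). This gives
$$\|e\|_{\rm TV}\ge\frac{A_j}{(1+\eta)^j}\Big\{\frac{\nu(w^{2j}\chi)}{1+\eta}-\rho^{2j}\mu_{2j}(\lambda)\Big\}+o(\delta_0).\tag{B.7}$$

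In case (b), (B.4) and (B.5) give $\nu(w^r\chi)=\rho^r\{\mu_r(\lambda_*)+o(1)\}$ for $r<2j$. Let $R_j$ be the monic polynomial from Appendix A.1, with $\Lambda_{\lambda_*}(R_j^2)=-H_j(\lambda_*)$. Expanding the inequality $\nu\{R_j(w/\rho)^2\chi\}\ge0$ gives
$$\nu(w^{2j}\chi)\ge\rho^{2j}\{\mu_{2j}(\lambda_*)+H_j(\lambda_*)+o(1)\}.$$

In case (a), the same two equations give $\nu(w^2\chi)\sim v$ and $\nu(w^3\chi)\sim s$. By Cauchy–Schwarz, $\nu(w^4\chi)\ge\{1+o(1)\}s^2/v$. In both cases, substitute into (B.7) and let $\eta\downarrow0$.

*(4) Lower bound in case (c).* Take $\gamma>\gamma_*$ and the polynomial $R$ from Lemma A.1(b). Since $\rho\lambda^2=\sqrt{vN}$, the variable in (8) is $x=u/\sqrt{vN}$, where $u=w+\sqrt{vN}/2$. Put
$$\phi(w)=R(u/\sqrt{vN})^2\,e^{-u^2/4}.$$
For $x\in I$ we have $u=O(\rho)$. Thus (8) and Lemma A.1(b) give $K_{v,s}(\phi)\le-e^{-N/6}$, whereas $\nu(\phi)\ge0$ for every probability law $\nu$.

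The function $F$ corresponding to $u^re^{-u^2/4}$ has $L^1$ norm at most
$$C\int e^{y^2/2}\,\big|\partial_y^re^{-y^2}\big|\,dy\le C^{r+1}(r+1)^{r/2}.$$
Summing over $r\le2\gamma N$ with the coefficient bound for $R$ gives $\|F\|_1\le e^{CN}v^{-\gamma N}$ for $\phi$. By (B.4), $\|e\|_1\ge e^{-CN}v^{\gamma N}$. Let $\gamma\downarrow\gamma_*$. ∎

### B.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We have
$$\frac{s_m^2}\epsilon=\frac{4\kappa^2}k,\qquad\frac\epsilon{s_m^{2/3}}=\frac k{(2\kappa m)^{2/3}}.$$
Apply Proposition B.1 to both sides of Theorem 1 and let $\alpha\downarrow0$. The term $e^{-ck^2/m}$ is negligible in (a) and (b), because it is smaller than every power of $1/m$. It is negligible in (c), because $(k^3/m^2)\log(m/k)\ll k^2/m$.

The exponential-moment class contains $\mathcal P$, so the lower bounds carry over. For the upper bounds, condition each evaluation on $|X-\ell|\le\log^2m$. For every $r$, this changes the law of the sample in total variation, its mean and its second and third central moments by $O(m^{-r})$. These changes are absorbed by the slack in the inequalities of Appendix B.2. That proof applies with $b$ replaced by $2\log^2m$, since $B\gg\log m$ when $k\ge m^a$ with $a>1/2$. ∎

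*Proof of Corollary 1.* For (a), put $j=\lfloor3r\rfloor$. By Theorem 2(b), the error has order $m^{-j/3}\gg m^{-r}$ just below $\lambda_j$ and order $m^{-(j+1)/3}\ll m^{-r}$ just above it. Monotonicity in $k$ gives the claim.

For (b), let $k$ be any fixed positive multiple of the displayed expression. Then $m^{2/3}\ll k\ll m$ and $\log(m/k)\sim\frac13\log(m/u)$. Apply Theorem 2(c) and monotonicity.

For (c), the lower bound follows from monotonicity and Theorem 2(a) with surplus $m^a$, as $a\downarrow1/2$. For the upper bound, aim at precision $m'=M-\sqrt m\log m$. Theorem 2(a) gives error $O(m^{-1/2})$ for that target, and $\|N(\ell,1/m')-N(\ell,1/m)\|_{\rm TV}=O(|m-m'|/m)\le m^{-1/2+o(1)}$. ∎
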